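# Sharp Gain Conditions and a Hardware-Clock Variant for HyNTP with Independent Timers, Delays, and Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the clock synchronization algorithm HyNTP of Guarro and Sanfelice when nodes update on independent aperiodic timers, measured offsets arrive late, and packets are lost. We give an explicit constant $\kappa$ that depends only on a node's hold parameter and on the bounds on update intervals and delays. Suppose that gain times in-degree is at most $\kappa$ at every node (less than $\kappa$ if there is no delay). Then synchronization is globally exponentially stable and input-to-state stable, provided the delivered links contain a directed spanning tree in every window of some fixed length. For a positive delay bound, the condition is also necessary for stability under all such schedules. Necessity holds on every strongly connected $n$-node digraph with in-degrees at most $n-3$ whose underlying graph is not a path or a cycle. In the original synchronous setting, an exact spectral test replaces the matrix inequalities of the original theorem. Finally, when a bound on link outages is known, a linear variant running only on hardware clocks achieves global exponential and robust synchronization on every rooted digraph, at a rate set by a weighted mean of the hardware rates.

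## 1 Introduction

### 1.1 Motivation

Networked controllers compare data stamped by different clocks, so those clocks must agree. HyNTP, introduced by Guarro and Sanfelice [1], combines a local drift estimator with a correction that is reset whenever clock offsets are measured. Their main theorem gives global exponential stability on a strongly connected digraph if three matrix inequalities and one scalar inequality hold. The test is built on a diagonalization of the Laplacian.

In that theorem, all nodes update simultaneously and no packet is lost. For delays, [1] obtains semiglobal practical stability, without a numerical delay margin. Its authors identify global and robust synchronization under asynchronous communication as a difficulty. Their estimator is also integrated in universal time, which a node with an imperfect oscillator does not have.

### 1.2 Background and Related Work

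The closest extension of HyNTP known to us is ChronoSync [2], which allows independent timers and gives practical exponential stability on a fixed undirected graph. Average TimeSync [3] is asynchronous and uses only hardware clocks, but it divides by timestamp differences, which [1] identifies as an obstacle to global and robust guarantees. The linear algorithm of [4] converges locally in a pseudo-synchronous implementation. The guarantees in [5, 6] are probabilistic.

Consensus on switching digraphs tolerates bounded delays in the neighbors' states [7, 8]. An old clock offset, however, also contains an old value of the receiver's own state. For such delays, sufficient conditions are known for fixed digraphs with constant delays [9], for asynchronous sampling on undirected graphs [10], and for continuous-time models with reaction delay [11]. The spectral test for periodic, synchronous, zero-order-hold consensus is classical [12].

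The proofs below borrow several ideas:

- Non-oscillation of scalar delay equations is classical [13], and it is used for stability through positivity in [14].
- Auxiliary targets that turn a consensus law into convex averaging appear in [15, 16], and the shrinking-hull argument follows [17].
- The edge-reversal identity in Appendix A.4 comes from the theory of flow semigroups [18].
- Section 6.2 combines proportional frequency control, as in [19], with the serial arrangement of consensus loops in [20].

### 1.3 Contributions

- Theorem 4.3 gives a closed-form local gain condition for HyNTP under independent timers, delays, and losses. It also proves necessity on each individual digraph in the class described in the abstract. On those digraphs, the admissible gains depend on the topology only through the in-degrees.
- Theorem 4.4 gives a necessary and sufficient condition in the setting of [1]. It implies the main theorem of [1].
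- Section 6 proves input-to-state stability and removes the need for universal time by changing the estimator.

### 1.4 Organization and Notation

Sections 2 and 3 set up the problem. Section 4 states the main results, and Section 5 proves them. Section 6 treats robustness, and Section 7 gives examples. The lemmas are proved in the appendix.

For $\xi\in\mathbb R^n$, let $|\xi|=\max_i|\xi_i|$ and $\operatorname{sp}(\xi)=\max_i\xi_i-\min_i\xi_i$. The vector of ones is $\mathbf 1$. The constants $C,\alpha>0$ may change from line to line. They may depend on the digraph, the parameters, and the class of schedules, but not on the individual schedule or solution.

## 2 Preliminaries

### 2.1 Preliminaries on Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a loopless digraph on $n\ge2$ nodes. An edge $(k,i)$ means that $i$ can receive from $k$. Put $\mathcal N(i)=\{k:(k,i)\in\mathcal E\}$, let $d_i$ be its cardinality, and set $(\mathcal L\xi)_i=\sum_{k\in\mathcal N(i)}(\xi_i-\xi_k)$.

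A digraph is *rooted* if some node has a directed path to every other node. Zero is a simple eigenvalue of $\mathcal L$ exactly when $\mathcal G$ is rooted, and the left null vector can then be chosen nonnegative [21].

Two nodes are *adjacent* if an edge joins them in either direction. We call $\mathcal G$ *branched* if some node is adjacent to at least three others. A strongly connected digraph is branched unless its underlying undirected graph is a path or a cycle. Define

$$
b_i=\begin{cases}\min\{d_i,n-2\}&\text{if two nodes of }\mathcal N(i)\text{ are adjacent},\\ \min\{d_i,n-3\}&\text{otherwise.}\end{cases}
$$

In particular, $b_i=d_i$ whenever $d_i\le n-3$.

### 2.2 Preliminaries on Hybrid Systems

Our systems have affine flows and jump at prescribed times. We regard solutions as right-continuous functions of ordinary time, with $0^-$ denoting the state before any jump at time zero. Solving from one jump to the next gives a unique solution for all $t\ge0$.

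The number $j$ of jumps up to time $t$ will be at most $n(1+t/T_1)$. Exponential decay in $t$ is therefore equivalent to exponential decay in $t+j$, the notion used in [1].

## 3 Problem Statement

Node $i$ has a hardware clock $\tau_i^*$ with unknown rate $a_i$ and an adjustable clock $\tilde\tau_i$:

$$
\dot\tau_i^*=a_i,\qquad \dot{\tilde\tau}_i=a_i+u_i. \tag{1}
$$

Fix $0<T_1\le T_2$ and a delay bound $\Delta\ge0$.

**Definition 3.1.** A *schedule* assigns to each node $i$ event times $t^i_1,t^i_2,\dots$ with

$$
0\le t_1^i\le T_2,\qquad T_1\le t^i_{j+1}-t^i_j\le T_2.
$$

It also assigns sets $\mathcal N^i_j\subseteq\mathcal N(i)$, possibly empty, and measurement times $s^{ik}_j\in[t^i_j-\Delta,t^i_j]$ for $k\in\mathcal N^i_j$. At time $t^i_j$, each edge $(k,i)$ with $k\in\mathcal N^i_j$ *delivers* the offset $(\tilde\tau_i-\tilde\tau_k)(s^{ik}_j)$. Given $B>0$, the schedule is

- *$B$-rooted* if the edges delivering in $[t,t+B]$ form a rooted digraph on $\mathcal V$ for every $t\ge0$;
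- *$B$-persistent* if every edge of $\mathcal G$ delivers in every such interval.

It is *synchronous* if all nodes have the same event times and every edge delivers at every event, without delay.

**Remark 3.2.** Delays may differ between links and vary arbitrarily, and messages may be reordered. As in the delay model of [1], an offset refers to one instant and is used later. Timestamp errors are treated as disturbances in Section 6.

**Problem 3.3.** Given a desired rate $\sigma^*>0$, find the gains for which HyNTP synchronizes the clocks at that rate, globally and exponentially, under the $B$-rooted schedules for every $B$.

## 4 Distributed Hybrid Controller and Main Results

Let $h_i\in\mathbb R$, $\gamma_i>0$, and $\mu_i>0$. Between its events, node $i$ runs the equations of [1]:

$$
\begin{aligned}
\dot u_i&=h_i\eta_i-\mu_i(\hat\tau_i-\tau_i^*),&\dot\eta_i&=h_i\eta_i,\\
\dot{\hat a}_i&=-\mu_i(\hat\tau_i-\tau_i^*),&\dot{\hat\tau}_i&=\hat a_i-(\hat\tau_i-\tau_i^*).
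\end{aligned}\tag{2}
$$

At $t^i_j$ it applies the reset of [1] to the offsets that were delivered:

$$
\eta_i^+=-\gamma_i\sum_{k\in\mathcal N^i_j}(\tilde\tau_i-\tilde\tau_k)(s^{ik}_j),\qquad u_i^+=\eta_i^+-\hat a_i+\sigma^*. \tag{3}
$$

An empty sum is zero. All states range over $\mathbb R$, and the initial data include a continuous history of $\tilde\tau$ on $[-\Delta,0]$.

Define the errors

$$
e=\tilde\tau-\sigma^*t\mathbf 1,\quad \varepsilon_a=a-\hat a,\quad \varepsilon_\tau=\hat\tau-\tau^*,\quad \zeta=u-\eta+\hat a-\sigma^*\mathbf 1,
$$

and let

$$
E=\operatorname{sp}(e)+|\eta|+|\varepsilon_a|+|\varepsilon_\tau|+|\zeta|,\qquad E_0=E(0^-)+\max_{[-\Delta,0]}\operatorname{sp}(e).
$$

The synchronization set of [1] is $\mathcal A=\{E=0\}$, and $E$ is equivalent to the distance to $\mathcal A$. Both $|\tilde\tau_i-\tilde\tau_k|$ and $|\dot{\tilde\tau}_i-\sigma^*|$ are at most $E$.

**Definition 4.1.** The set $\mathcal A$ is *globally exponentially stable* (GES) over a class of schedules if there are $C,\alpha>0$ such that $E(t)\le C\exp(-\alpha t)E_0$ for every schedule in the class, every solution, and every $t\ge0$.

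For $h\in\mathbb R$, put $g(s)=\int_0^s\exp(hr)\,dr$, and write $g_i$ when $h=h_i$. For $T>0$, put $m=\lceil\Delta/T\rceil$ and $q=g(mT-\Delta)$, so that $0\le q<g(T)$. Define

$$
\psi(\rho,T)=\frac{\rho\,(1-\rho g(T))^m}{1-\rho q},\qquad
\kappa(h)=\inf_{T\in[T_1,T_2]}\ \sup_{0<\rho<1/g(T)}\psi(\rho,T). \tag{4}
$$

**Lemma 4.2.** *The infimum in (4) is attained. If $\Delta=0$, then $\kappa(h)=1/g(T_2)$. If $\Delta>0$, let*

$$
\rho_T=\frac{2}{(m+1)g(T)+\sqrt{(m+1)^2g(T)^2-4mq\,g(T)}}.
$$

*Then*

$$
\kappa(h)=\begin{cases}
\psi(\rho_{T_2},T_2)&\text{if }\rho_{T_2}\ge-h,\\
\psi(\rho_{T_1},T_1)&\text{if }\rho_{T_2}<-h\text{ and }\rho_{T_1}\le-h,\\
-h\exp(h\Delta)&\text{if }\rho_{T_2}<-h<\rho_{T_1}.
\end{cases}\tag{5}
$$

*For $h\le0$ and any $\Delta\ge0$, one has $\kappa(h)>1/(3(\Delta+2T_2))$.*

The main result follows. It is proved in Section 5.4.

**Theorem 4.3.** *Consider (1)–(3) on a digraph $\mathcal G$.*

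*(a) Suppose that*

$$
\gamma_id_i\le\kappa(h_i)\quad\text{for all }i,\qquad\text{with strict inequality if }\Delta=0. \tag{6}
$$

*Then, for every $B$, the set $\mathcal A$ is GES over the $B$-rooted schedules.*

*(b) Suppose that $\mathcal G$ is strongly connected and branched, and that $\gamma_ib_i>\kappa(h_i)$ for some $i$. Then there are a periodic schedule, $B$-rooted for some $B$, and a solution with $\operatorname{sp}(\tilde\tau(t))\not\to0$. If $\gamma_kg_k(T_2)<2$ for all $k$, they can be chosen so that the schedule is $B$-persistent and $\operatorname{sp}(\tilde\tau(t))$ is unbounded.*

*In particular, let $\Delta>0$ and let $\mathcal G$ be strongly connected and branched, with all in-degrees at most $n-3$. Then $\mathcal A$ is GES over the $B$-rooted schedules for every $B$ if and only if (6) holds.*

Synchronous schedules can permit larger gains, and these can also be characterized exactly.

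**Theorem 4.4.** *Let $\Delta=0$, and let $h_i=h$ and $\gamma_i=\gamma$ for all $i$. The set $\mathcal A$ is GES over the synchronous schedules if and only if $\mathcal G$ is rooted and*

$$
\gamma g(T_2)<\frac{2\operatorname{Re}\lambda}{|\lambda|^2}\quad\text{for every nonzero eigenvalue }\lambda\text{ of }\mathcal L. \tag{7}
$$

**Remark 4.5.** In the notation of [1], the matrix inequality for $P_1$ at $\nu=T_2$ forces

$$
\exp(A_{f_2}T_2)A_{g_2}=\begin{bmatrix}I-\gamma g(T_2)\bar{\mathcal L}&0\\-\gamma\exp(hT_2)\bar{\mathcal L}&0\end{bmatrix}
$$

to have spectral radius less than one. This is (7). Hence Theorem 4.4 implies the main theorem of [1]. The scalar inequality and the diagonalizability used there are not needed, and rootedness can replace strong connectivity.

## 5 Key Properties of the Closed-Loop System

### 5.1 Reduced Model

Equations (1)–(3) give

$$
\dot\varepsilon_{a,i}=\mu_i\varepsilon_{\tau,i},\qquad
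\dot\varepsilon_{\tau,i}=-\varepsilon_{a,i}-\varepsilon_{\tau,i},\qquad
\dot\zeta_i=-2\mu_i\varepsilon_{\tau,i},\qquad \zeta_i^+=0. \tag{8}
$$

With $w=\varepsilon_a+\zeta$, the remaining states obey

$$
\dot e_i=\eta_i+w_i,\qquad \dot\eta_i=h_i\eta_i,\qquad
\eta_i(t^i_j)=-\gamma_i\sum_{k\in\mathcal N^i_j}(e_i-e_k)(s^{ik}_j). \tag{9}
$$

For $t\ge s\ge0$, define $\Phi(t,s)\xi$ as the value $e(t)$ of the solution of (9) *started from rest* at time $s$. This means that $w=0$, that $e=\xi$ and $\eta=0$ before $s$, and that all measurements taken before $s$ are discarded.

A *perturbation of size $D$* adds a measurable signal bounded by $D$ to the right-hand side of each differential equation and each reset.

**Lemma 5.1.** *Suppose that, over a class of schedules,*

$$
\operatorname{sp}(\Phi(t,s)\xi)\le C\exp(-\alpha(t-s))\operatorname{sp}(\xi)\qquad(t\ge s\ge0). \tag{10}
$$

*Then the following hold over that class.*

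*(i) Fix $\alpha_0>0$. If $|w(t)|\le W\exp(-\alpha_0t)+D$ and (9) has a perturbation of size $D$, then*

$$
\operatorname{sp}(e(t))+|\eta(t)|\le C\exp(-\alpha t)\Big(\max_{[-\Delta,0]}\operatorname{sp}(e)+|\eta(0^-)|+W\Big)+CD.
$$

*(ii) If (1)–(3) has a perturbation of size $D$, then $E(t)\le C\exp(-\alpha t)E_0+CD$.*

### 5.2 Averaging Form of the Reduced Model

Consider a solution started from rest. Extend each event sequence backwards, with spacing $T_2$ and no deliveries. Fix a node, omit its index, and take $0<\rho<1/g(T_2)$. For $t\in[t_j,t_{j+1})$, define

$$
\operatorname{age}(t)=t-t_j,\qquad v(t)=e(t_j)+\frac{\eta(t_j)}{\rho},
$$

and let $H(r)=\rho\exp(hr)/(1-\rho g(r))$ for $r\in[0,T_2]$. With $r=\operatorname{age}(t)$, integration of (9) gives

$$
e(t)=(1-\rho g(r))\,e(t_j)+\rho g(r)\,v(t),\qquad \dot e=H(r)(v-e). \tag{11}
$$

Thus $e$ moves toward the target $v$. The next lemma bounds from below the weight that $e(t_j)$ retains on $e(t_j-\Delta)$, whatever the timer does.

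**Lemma 5.2.** *If $\Delta>0$, there is $\rho\in(0,1/g(T_2))$ such that every two-sided event sequence with gaps in $[T_1,T_2]$ satisfies*

$$
\rho\exp\Big(-\int_{t_j-\Delta}^{t_j}H(\operatorname{age}(t))\,dt\Big)\ge\kappa(h)\qquad\text{for all }j.
$$

**Proposition 5.3.** *Under (6), estimate (10) holds over the $B$-rooted schedules, for every $B$.*

*Proof.* Choose $\rho_i$ by Lemma 5.2 if $\Delta>0$. If $\Delta=0$, choose any $\rho_i\in(\gamma_id_i,1/g_i(T_2))$.

*Step 1: each new target is a convex combination.* If node $i$ uses no measurement at $t^i_j$, then $v_i(t^i_j)=e_i(t^i_j)$. Otherwise, suppose it uses $N\ge1$ measurements, taken at times $s_k$. Put

$$
\theta_k=\exp\Big(-\int_{s_k}^{t^i_j}H_i(\operatorname{age}_i(t))\,dt\Big).
$$

By (11), $e_i(t^i_j)=\theta_ke_i(s_k)+(1-\theta_k)\bar v_k$, where $\bar v_k$ is a weighted average of $v_i$ on $[s_k,t^i_j)$. The last term is absent if $s_k=t^i_j$. Averaging these $N$ identities and using (9), we obtain

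$$
v_i(t^i_j)=\sum_k\Big[\Big(\frac{\theta_k}{N}-\frac{\gamma_i}{\rho_i}\Big)e_i(s_k)+\frac{1-\theta_k}{N}\,\bar v_k+\frac{\gamma_i}{\rho_i}\,e_k(s_k)\Big]. \tag{12}
$$

The coefficients sum to one. They are nonnegative because $\rho_i\theta_k\ge\gamma_id_i\ge\gamma_iN$.

Let $I(t)$ be the convex hull of all values of all $e_i$ and $v_i$ on $[t-\Delta,t]$. By (11), (12), and induction over events, $I(t')\subseteq I(t)$ for $t'\ge t$. Before time $s$, this interval has length $\operatorname{sp}(\xi)$.

*Step 2: propagation along edges.* Fix $t_*\ge s$. Unless $I(t_*)$ is a point, an affine change of $e$ and $v$ makes $I(t_*)=[0,1]$. Put

$$
\bar H=\max_i\max_{[0,T_2]}H_i,\qquad \beta=\min\{1,\min_i\gamma_ig_i(T_1)\},\qquad \Lambda=\Delta+B+T_1.
$$

By (11), $f_i(t)=\exp(\bar H(t-t_*))e_i(t)$ is nondecreasing for $t\ge t_*$.

Suppose that $(k,i)$ delivers at $t^i_j\ge t_*+\Delta$. This measurement is not discarded, and (12) gives $v_i(t^i_j)\ge(\gamma_i/\rho_i)e_k(s_k)$. Then (11) gives $e_i(t^i_j+T_1)\ge\beta e_k(s_k)$, so

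$$
f_i(t^i_j+T_1)\ge\beta f_k(t^i_j-\Delta). \tag{13}
$$

Let $U_l=\{i:f_i(t_*+l\Lambda)\ge\beta^l/2\}$, and define $U_l'$ in the same way from $1-e$. Both sequences of sets are nondecreasing, and $U_0\cup U_0'=\mathcal V$.

The edges delivering in $[t_*+l\Lambda+\Delta,\ t_*+l\Lambda+\Delta+B]$ have a root, which lies in $U_l$ or $U_l'$. If that set is not $\mathcal V$, one of these edges leaves it, and (13) shows that it grows at the next step. The two cardinalities initially sum to at least $n$. Hence $U_{n-1}=\mathcal V$ or $U_{n-1}'=\mathcal V$. By symmetry, assume the former.

*Step 3: contraction.* Put $P=(n-1)\Lambda+2\Delta+T_2$ and $\epsilon=\frac12\beta^n\exp(-\bar HP)$. Every $e_i$ is at least $\epsilon/\beta$ on $[t_*+(n-1)\Lambda,\,t_*+P]$.

Each target in use during $[t_*+P-\Delta,\,t_*+P]$ was set after time $t_*+(n-1)\Lambda+\Delta$. By Step 1, it is at least $\min\{1,\gamma_i/\rho_i\}\,\epsilon/\beta$. This is at least $\epsilon$, since $1/\rho_i>g_i(T_1)$. Therefore $I(t_*+P)\subseteq[\epsilon,1]$, and iteration gives

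$$
\operatorname{sp}(\Phi(t,s)\xi)\le(1-\epsilon)^{\lfloor(t-s)/P\rfloor}\operatorname{sp}(\xi).\qquad\blacksquare
$$

### 5.3 Overshoot and Routing

Above the threshold, a node can overshoot the common value of its neighbors.

**Lemma 5.4.** *Let $\Gamma>\sup_{0<\rho<1/g(T)}\psi(\rho,T)$. Let $y$ be continuous, with $y=1$ on $(-\infty,0]$ and*

$$
\dot y(t)=-\Gamma\exp(h(t-jT))\,y(jT-\Delta)\qquad\text{for }t\in(jT,(j+1)T),\ j\ge0.
$$

*Then $y(JT)<0$ for some integer $J\ge1$.*

To repeat the overshoot, values must be routed through the given digraph. For $(l,k)\in\mathcal E$, let the *copy matrix* $K_{kl}$ replace coordinate $k$ of a vector by coordinate $l$, leaving the other coordinates unchanged.

**Lemma 5.5.** *Let $\mathcal G$ be strongly connected and branched. Let $i\ne i'$, and let $S\subseteq\mathcal V\setminus\{i,i'\}$ be nonempty. Suppose that $S$ has at most $n-3$ nodes or contains two adjacent nodes. Then some product $M$ of copy matrices, in which every edge of $\mathcal G$ occurs, satisfies*

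$$
(M\xi)_i=(M\xi)_{i'}=\xi_i,\qquad (M\xi)_k=\xi_{i'}\quad(k\in S)
$$

*for all $\xi\in\mathbb R^n$.*

### 5.4 Proof of Theorem 4.3

Part (a) follows from Proposition 5.3 and Lemma 5.1(ii) with $D=0$.

For (b), let $T$ attain the infimum defining $\kappa(h_i)$. Give every node the events $0,T,2T,\dots$. Start with $\varepsilon_a=\varepsilon_\tau=\zeta=\eta=0$ and a constant history of $e$. By (8), $w=0$ for all time.

Suppose first that $\gamma_kg_k(T)\ge2$ for some $k$. Take a directed spanning tree rooted at another node, and let exactly its edges deliver, at every event and without delay. Start from $e_k=1$, with all other coordinates zero. The ancestors of $k$ remain at zero, so $e_k(jT)=(1-\gamma_kg_k(T))^j$. The spread does not tend to zero.

Now suppose that $\gamma_kg_k(T)<2$ for all $k$, as is the case under the additional hypothesis in (b). Choose $S\subseteq\mathcal N(i)$ with $b_i$ nodes, including an adjacent pair if $\mathcal N(i)$ has one. Choose $i'\notin S\cup\{i\}$. Lemma 5.5 applies and gives a product $M$.

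We assemble the schedule from two kinds of blocks. Each block ends with $\lceil\Delta/T\rceil$ periods without deliveries, so that the next one starts from a constant history.

- *Copy block.* Only the edge $(l,k)$ delivers, without delay, at $R$ consecutive events. This multiplies $e_k-e_l$ by $(1-\gamma_kg_k(T))^R$ and changes only $e_k$. The matrix of the block tends to $K_{kl}$ as $R\to\infty$.
- *Overshoot block.* Only the edges from $S$ to $i$ deliver, with delay $\Delta$, at $J$ consecutive events. Here $J$ comes from Lemma 5.4 with $\Gamma=\gamma_ib_i$. Put $\vartheta=-y(JT)>0$, and let $\bar\xi_S$ be the mean of $\xi$ over $S$. The matrix $O$ of this block changes only coordinate $i$, and $(O\xi)_i=\bar\xi_S-\vartheta(\xi_i-\bar\xi_S)$.

By the choice of $M$,

$$
(OM\xi)_i-(OM\xi)_{i'}=-(1+\vartheta)(\xi_i-\xi_{i'}).
$$

Thus $-(1+\vartheta)$ is an eigenvalue of $OM$. Replace each factor of $M$ by the matrix of its copy block, and call the product $M_R$. By continuity of eigenvalues, $OM_R$ has an eigenvalue of modulus greater than one for some finite $R$.

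Since $OM_R\mathbf 1=\mathbf 1$, a corresponding eigenvector is not a multiple of $\mathbf 1$. Its real or imaginary part therefore has unbounded spread under iteration of $OM_R$. Repeating the blocks periodically realizes this iteration. Every edge delivers in every repetition, so the schedule is $B$-persistent, and hence $B$-rooted, for some $B$. ∎

### 5.5 Proof of Theorem 4.4

Let $\bar{\mathcal L}$ be the map induced by $\mathcal L$ on $\mathbb R^n/\operatorname{span}\{\mathbf 1\}$, a space on which $\operatorname{sp}$ is a norm. When $w=0$, the state at time $r$ after an event, up to the next event, is obtained by applying

$$
A(r)=I-\gamma g(r)\bar{\mathcal L}.
$$

Rootedness together with (7) is equivalent to $A(T_2)$ having spectral radius less than one. The schedule with period $T_2$ shows that this is necessary.

Conversely, choose a norm with $c:=\|A(T_2)\|<1$. For $r\in[0,T_2]$, the map $A(r)$ is a convex combination of $I$ and $A(T_2)$, so

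$$
\|A(r)\|\le1-(1-c)\,g(r)/g(T_2).
$$

Every complete interval between events therefore contracts by a factor of at most $1-(1-c)g(T_1)/g(T_2)<1$, and a partial interval does not expand. This gives (10), and Lemma 5.1(ii) applies. ∎

## 6 Robustness to Disturbances and to the Absence of Universal Time

### 6.1 Robustness to Noise, Drift Perturbations, and Error on $\sigma^*$

Bounded errors in the offsets, the hardware readings, the rates $a_i$, and the reference $\sigma^*$ all enter (1)–(3) additively.

**Theorem 6.1.** *Under (6), for every $B$ there are $C,\alpha>0$ such that*

$$
E(t)\le C\exp(-\alpha t)E_0+CD
$$

*for every $B$-rooted schedule and every perturbation of size $D$.*

*Proof.* Apply Proposition 5.3 and Lemma 5.1(ii). ∎

### 6.2 A Variant That Runs on Hardware Clocks

If the estimator in (2) is integrated with respect to $\tau_i^*$ instead of $t$, then $\hat a_i\to1$ regardless of $a_i$, and the drift is not compensated. We replace the estimator by a second loop of the form (9).

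Assume $a_i>0$, and let a prime denote $d/d\tau_i^*$. Node $i$ keeps an auxiliary clock $\hat\tau_i$ and a register $z_{ik}$ for each $k\in\mathcal N(i)$. It runs

$$
\omega_i=\sigma^*-\mu_i\sum_{k\in\mathcal N(i)}z_{ik},\qquad
\hat\tau_i'=\omega_i,\qquad \tilde\tau_i'=\omega_i+\eta_i,\qquad \eta_i'=h_i\eta_i. \tag{14}
$$

At $t^i_j$, it resets $\eta_i$ as in (3). Each delivery now also carries the auxiliary offset, and the node sets $z_{ik}^+=(\hat\tau_i-\hat\tau_k)(s^{ik}_j)$ for $k\in\mathcal N^i_j$. Registers are otherwise constant. The initial data include continuous histories of both clocks on $[-\Delta,0]$.

Rescaling time multiplies all $a_i$ by a common factor without changing any reading, so the common rate can no longer be prescribed. To identify it, let $\mathcal G$ be rooted, let $\ell\ge0$ be a nonzero left null vector of $\mathcal L$, and put

$$
\bar\sigma=\sigma^*\,\frac{\sum_i\ell_i/\mu_i}{\sum_i\ell_i/(\mu_ia_i)}.
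$$

The vector with entries $(\sigma^*-\bar\sigma/a_i)/\mu_i$ is orthogonal to $\ell$, so it equals $\mathcal Lp$ for some $p$. Put $\tilde z_{ik}=z_{ik}-p_i+p_k$ and

$$
E^\circ=\operatorname{sp}(\tilde\tau)+\operatorname{sp}(\hat\tau-p)+|\eta|+\max_{(k,i)\in\mathcal E}|\tilde z_{ik}|.
$$

Let $E_0^\circ$ be $E^\circ(0^-)$ plus the maxima of the two spreads over $[-\Delta,0]$.

**Theorem 6.2.** *Let $\mathcal G$ be rooted and fix $B>0$. Suppose that, for all $i$,*

$$
a_i\gamma_id_i\le\kappa(a_ih_i),\qquad 3a_i\mu_id_i(\Delta+B+2T_2)\le1, \tag{15}
$$

*with the first inequality strict if $\Delta=0$. Then there are $C,\alpha>0$ such that, for every $B$-persistent schedule and every perturbation of size $D$, the solutions of (14) satisfy*

$$
E^\circ(t)\le C\exp(-\alpha t)E_0^\circ+CD.
$$

*The same bound holds for $\max_i|\dot{\tilde\tau}_i(t)-\bar\sigma|$ at almost every $t$.*

*Proof.* Put $y=\hat\tau-\bar\sigma t\mathbf 1-p$. By the choice of $p$, and apart from the perturbation,

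$$
\dot y_i=a_i\omega_i-\bar\sigma=-a_i\mu_i\sum_{k\in\mathcal N(i)}\tilde z_{ik}.
$$

At an event $t^i_j$, every register that has been written satisfies $\tilde z_{ik}=(y_i-y_k)(s)$, up to an error $D$, for some $s\in[t^i_j-\Delta-B,\,t^i_j]$ with $s\ge-\Delta$. Unwritten registers exist only before time $B$. Treat their contribution as an input $w$, which is bounded by $CE_0^\circ$ and vanishes after time $B$.

Then $y$ obeys (9) with hold parameters $0$, gains $a_i\mu_i$, delay bound $\Delta+B$, and a perturbation of size $CD$. The new schedule is $B$-rooted, since it contains all the original deliveries. The second inequality in (15) and the last assertion of Lemma 4.2 give (6) for this system.

Proposition 5.3 and Lemma 5.1(i) now bound $\operatorname{sp}(y)$ by $C\exp(-\alpha t)E_0^\circ+CD$. A bound of the same form follows for each $\tilde z_{ik}$, and hence for $a_i\omega_i-\bar\sigma$.

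Next put $e=\tilde\tau-\bar\sigma t\mathbf 1$. The pairs $(e_i,a_i\eta_i)$ obey (9) with hold parameters $a_ih_i$, gains $a_i\gamma_i$, and input $w_i=a_i\omega_i-\bar\sigma$. The first inequality in (15) is (6) for this system. A second application of Proposition 5.3 and Lemma 5.1(i) bounds $\operatorname{sp}(e)$ and $\eta$, and therefore $\dot e$. ∎

**Remark 6.3.** If $h_i\le0$, Lemma 4.2 lets a node satisfy (15) knowing only its in-degree, the timing bounds, and an upper bound on $a_i$. The rate $\bar\sigma$ does not depend on the schedule or the initial data. If one node has no in-neighbors and has $a_i=1$, then $\bar\sigma=\sigma^*$.

## 7 Comparisons and Examples

### 7.1 Zero-order hold

For $h=0$ and $0<\Delta\le T_2$, formula (5) gives

$$
\kappa(0)=\frac{1}{(\sqrt{T_2}+\sqrt\Delta)^2}.
$$

The loss of gain is thus of order $\sqrt\Delta$ for small delays. A delay of one percent of $T_2$ lowers the threshold by about 17 percent.

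### 7.2 The five-node example of [1]

Reading the rows of its adjacency matrix as neighbor sets gives

$$
\{2,3,5\},\quad\{1,3\},\quad\{1,4\},\quad\{3,5\},\quad\{1,3,4\}.
$$

This digraph is strongly connected and branched, and $b_5=\max_id_i=3$. The parameters in [1] are $T_1=0.01$, $T_2=0.1$, $h=-1.3$, and $\gamma=0.125$, so the test is $0.375\le\kappa(h)$.

The second case of (5) gives $\kappa(h)\approx0.3759$ at $\Delta=0.98$ and $\kappa(h)\approx0.3721$ at $\Delta=0.99$. These gains therefore give GES under every $B$-rooted schedule with delays up to $0.98$, almost ten times the longest update interval. With $\Delta=0.99$, some periodic loss pattern makes the clocks diverge, although every link keeps delivering.

## 8 Conclusion

The local condition (6) guarantees global exponential and robust synchronization for HyNTP with independent timers, delayed offsets, and packet loss, under any $B$-rooted schedule. For a positive delay bound, it is exact on every strongly connected branched digraph with $b_i=d_i$ for all $i$. When link outages have a known bound, a second loop of the same type removes the need for universal time.

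Necessity is proved for stability under all window lengths $B$, so larger gains may be admissible for one fixed $B$. We have not determined the exact threshold for paths, cycles, or nodes with $b_i<d_i$, nor the case of equality when $\Delta=0$. The bound on $\mu_i$ in (15) is only claimed to be sufficient.

## A Appendix

### A.1 Proof of Lemmas 4.2 and 5.2

If $\Delta=0$, then $\psi(\rho,T)=\rho$ and the claims of Lemma 4.2 are immediate. Assume $\Delta>0$.

*Step 1: periodic timers are extremal.* Fix $\rho\in(0,1/g(T_2))$. Differentiation gives

$$
H=-\frac{d}{dr}\log(1-\rho g),\qquad \frac{dH}{dr}=\frac{(\rho+h)H}{1-\rho g}.
$$

For a given event sequence, let $X$ be the integral in Lemma 5.2. Let $F(c)$ be the measure of the part of the window $[t_j-\Delta,t_j)$ on which the age exceeds $c$. Then

$$
X=\rho\Delta+\int_0^{T_2}\frac{dH}{dr}(c)\,F(c)\,dc. \tag{16}
$$

Write $X_T$ and $F_T$ for these quantities when the sequence has period $T\in[T_1,T_2]$. The window then consists of $m$ periods with the first $mT-\Delta$ time units removed. Hence

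$$
\rho\exp(-X_T)=\psi(\rho,T),\qquad F_T(c)=\min\{m(T-c),\ \Delta-(m-1)c\}\quad(c<T),
$$

and $F_T(c)=0$ for $c\ge T$. We claim that $F_{T_1}\le F\le F_{T_2}$.

For the upper bound, let $c<T_2$ and $m=\lceil\Delta/T_2\rceil$. The set on which the age exceeds $c$ consists of intervals of length at most $T_2-c$, separated by gaps of length at least $c$. If $l$ of them meet the window, then

$$
F(c)\le\min\{l(T_2-c),\ \Delta-(l-1)c\}.
$$

For $l=m$ this is $F_{T_2}(c)$. Since $(m-1)T_2<\Delta\le mT_2$, the first entry is at most $F_{T_2}(c)$ when $l<m$, and the second entry is at most $F_{T_2}(c)$ when $l>m$.

For the lower bound, let $c<T_1$. Before $t_j$, the age is at most $c$ exactly on the intervals $[t_{j-l},t_{j-l}+c]$, $l\ge1$. Since $t_{j-l}\le t_j-lT_1$, each is a left translate of the corresponding interval for period $T_1$, which itself ends before $t_j$. Its overlap with the window is therefore no larger. This proves the claim.

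By (16) and the sign of $dH/dr$,

$$
\rho\exp(-X)\ge\begin{cases}\psi(\rho,T_2)&\text{if }\rho\ge-h,\\ \psi(\rho,T_1)&\text{if }\rho\le-h.\end{cases}\tag{17}
$$

If $\rho=-h$, then $H$ is constant and $\rho\exp(-X)=-h\exp(h\Delta)$ for every sequence.

*Step 2: maximization over $\rho$.* Write $g=g(T)$. On $(0,1/g)$, the derivative

$$
\partial_\rho\log\psi=\frac1{\rho(1-\rho q)}-\frac{mg}{1-\rho g}
$$

has the sign of $mgq\rho^2-(m+1)g\rho+1$. This convex polynomial equals $1$ at $0$ and $m(q/g-1)<0$ at $1/g$. Its only zero in between is $\rho_T$, which therefore maximizes $\psi(\cdot,T)$.

The map $T\mapsto\rho_T$ is continuous. Indeed, $m$ changes only at the points $T=\Delta/l$ with $l$ a positive integer, and there the value and both one-sided limits equal $1/((l+1)g(T))$.

*Step 3: a saddle point.* In the first two cases of (5), take $T^*=T_2$ and $T^*=T_1$, respectively. In the third case, use continuity to choose $T^*\in[T_1,T_2]$ with $\rho_{T^*}=-h$. Put $\rho=\rho_{T^*}$.

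We have $\rho<1/g(T_2)$. In the first case this follows from Step 2. In the other two cases, $h<0$ and $\rho\le-h<1/g(T_2)$.

By Step 1, $\rho\exp(-X)\ge\psi(\rho,T^*)$ for every event sequence. Applying this to periodic sequences gives

$$
\psi(\rho,T)\ge\psi(\rho,T^*)=\sup_{\rho'}\psi(\rho',T^*)\qquad\text{for all }T\in[T_1,T_2].
$$

Thus $T^*$ attains the infimum in (4), and $\kappa(h)=\psi(\rho,T^*)$. This proves (5) and Lemma 5.2.

Finally, if $h\le0$, then $(m+1)g(T)\le(m+1)T<\Delta+2T_2$. At $\rho=1/((m+1)g(T))$,

$$
\psi(\rho,T)\ge\rho\Big(\frac{m}{m+1}\Big)^m>\frac1{3(\Delta+2T_2)}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 5.1

(i) Let $\eta^r_i=0$ before $t^i_1$, and on $[t^i_j,t^i_{j+1})$ let

$$
\eta_i^r(t)=-\gamma_i\exp(h_i(t-t^i_j))\sum_{k\in\mathcal N^i_j,\ s^{ik}_j\ge0}(e_i-e_k)(s^{ik}_j).
$$

The difference $\eta-\eta^r$ comes from the initial value of $\eta$, from measurements taken before time zero, and from the perturbation. The first two contributions vanish after time $\Delta+T_2$. Let $Z$ be the quantity in parentheses in (i). Then both $\eta-\eta^r$ and $\tilde w:=\dot e-\eta^r$ are bounded by $C\exp(-\alpha_0t)Z+CD$.

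We have

$$
e(t)=f(t)+\int_0^t\eta^r,\qquad f(t)=e(0)+\int_0^t\tilde w.
$$

The integral of $\eta^r$ is a linear combination of values of $e$ at finitely many measurement times in $[0,t)$. Solving the first equation recursively, for an arbitrary function $f$, gives a finite sum $e(t)=\sum_lQ_lf(r_l)$. The times $r_l\in[0,t]$ and the matrices $Q_l$ do not depend on $f$.

Taking $f=0$ before $s$ and $f=\xi$ from $s$ onward shows that $\Phi(t,s)=\sum_{r_l\ge s}Q_l$. Consequently,

$$
e(t)=\Phi(t,0)e(0)+\int_0^t\Phi(t,s)\tilde w(s)\,ds.
$$

Estimate (10) now gives the bound on $\operatorname{sp}(e)$, with any exponent smaller than both $\alpha_0$ and the exponent in (10). The bound on $\eta$ follows because $|\eta^r(t)|$ is at most $C$ times the maximum of $\operatorname{sp}(e)$ over $[\max\{0,t-\Delta-T_2\},t]$.

(ii) The first two equations in (8) have characteristic polynomial $\lambda^2+\lambda+\mu_i$, which is Hurwitz. Thus $|\varepsilon_a|+|\varepsilon_\tau|\le C\exp(-\alpha_0t)E_0+CD$ for some $\alpha_0>0$. Each $\zeta_i$ is reset to a value of size at most $CD$ at least every $T_2$ time units. Integrating (8) from the last reset, or from time zero, gives the same bound for $\zeta$. Part (i) applies with $w=\varepsilon_a+\zeta$. ∎

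### A.3 Proof of Lemma 5.4

Write $g=g(T)$ and $y_j=y(jT)$. If $\Delta=0$, then $y_1=1-\Gamma g<0$.

If $\Delta>0$, then $m\ge1$. With $\lambda=q/g\in[0,1)$, we have $y(jT-\Delta)=(1-\lambda)y_{j-m}+\lambda y_{j-m+1}$, so

$$
y_{j+1}=y_j-\Gamma g\big[(1-\lambda)y_{j-m}+\lambda y_{j-m+1}\big]\qquad(j\ge0).
$$

Suppose that all $y_j$ are nonnegative. The sequence is then nonincreasing. It is also positive, because a first zero would be followed by a negative term.

Let $z=\limsup_j y_{j+1}/y_j\in[0,1]$. For $z'>z$ and large $j$, we have $y_{j-l}\ge(z')^{-l}y_j$ for $0\le l\le m$. Hence

$$
z\le1-\Gamma g\,(z')^{-m}(1-\lambda+\lambda z').
$$

Letting $z'\downarrow z$ shows that $0<z<1$ and that the inequality holds with $z'=z$. Put $\rho=(1-z)/g$, so that $1-\lambda+\lambda z=1-\rho q$. The inequality becomes $\Gamma\le\psi(\rho,T)$, a contradiction. ∎

### A.4 Proof of Lemma 5.5

A *move* $k\to l$ is the map of $\mathcal V$ that sends $k$ to $l$ and fixes every other node. Call it *legal* if $l\in\mathcal N(k)$. It then corresponds to $K_{kl}$. A product $M$ of copy matrices satisfies $(M\xi)_x=\xi_{\pi(x)}$, where $\pi$ performs the corresponding moves in order, reading the product from left to right.

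Place red tokens on $i$ and $i'$, and blue tokens on $S$. We must carry all red tokens to $i$ and all blue tokens to $i'$, using every legal move at least once. Tokens of one color merge when they meet. Tokens of different colors will never share a node.

*Step 1: edge directions can be ignored.* By strong connectivity, each legal move $x_r\to x_0$ lies on a simple cycle $x_0\to x_1\to\dots\to x_r\to x_0$ of legal moves. Perform, in this order,

$$
x_r\to x_0,\quad x_{r-1}\to x_r,\quad\dots,\quad x_0\to x_1.
$$

The resulting map permutes $x_1,\dots,x_r$ cyclically and gives $x_0$ the same image as $x_r$. Its $r$-th power is exactly the reverse move $x_0\to x_r$. We may therefore move between any two adjacent nodes. Paths below are undirected.

*Step 2: the tokens of each color can be merged.* Some node is empty, either initially or after merging two adjacent blue tokens. Let $c$ be a node adjacent to at least three others, and call all nodes adjacent to it *ports*. Empty $c$ by shifting tokens one step along a shortest path from $c$ to an empty node, starting at the empty end.

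Now repeat the following procedure.

1. Merge the tokens of equal color on the ports by passing through $c$. At most two ports remain occupied.
2. If a token remains outside the ports, choose one closest to $c$ and a shortest path from it to $c$. The interior of this path is empty, except possibly for the single port on it.
3. If that port is occupied, send its token through $c$ to an empty port. Then bring the chosen token to the port on its path.

Each repetition reduces the number of tokens outside the ports. The procedure ends with one red and one blue token, on two distinct ports.

*Step 3: the remaining pair can be placed anywhere.* Using $c$ and a spare port, the two tokens can be put on any ordered pair of distinct ports. Applied to any configuration with one red and one blue token, Step 2 uses only moves into empty nodes, and these can be reversed. Thus the pair can be placed on any ordered pair of distinct nodes.

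For each legal move $k\to l$, place both tokens away from $k$ and perform that move, which leaves them in place. Finally, put the red token on $i$ and the blue token on $i'$. ∎
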